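# A Factor-Two Law for Age-Delay Tradeoffs in Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-hop networks in which any number of Poisson sources share a convex capacity region. Packet lengths are exponential, service is preemptive, and no packet may be dropped. A source of rate $\lambda_i$ has average age at least $1/\lambda_i$. We show that, for $0<\varepsilon\le1$, every scheduling policy can be converted into one that gives every source age at most $(2+\varepsilon)/\lambda_i$. A source whose mean backlog was $N$ then has mean backlog $O\big((N+\log(2+\varepsilon/\delta))/\varepsilon\big)$, where $\delta$ is the relative spare capacity and the constant is absolute. For $N\ge1$, the smaller of this bound and $1/\delta$ is optimal in the worst case over networks, up to an absolute constant. The factor two is a sharp threshold: even for two sources on one server, keeping the ages within any smaller factor of their optima can multiply the mean delay by an unbounded amount. We also give a conversion for arbitrary bounded packet length distributions, with a larger age constant. The main tool splits a traffic stream into dependent streams, each of which is exactly Poisson.

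## I. Introduction

Many networks carry updates that are needed twice. A controller acts on the latest sensor reading, while a log must eventually receive all of them. The first requirement is measured by the age of information (AoI), the time since the generation of the newest delivered update [2], [3]. The second is measured by packet delay.

For one source with exponential service, the two requirements agree, since last come first serve with preemption minimizes both [4], [5]. With several sources they compete. A delay-minimizing scheduler may starve a source for long periods, because its packets are long or because it is inefficient to serve at that moment. A low age requires steady service for every source.

Constant-factor guarantees for age in multi-source systems are known under throughput constraints [6], and when stale packets can be discarded [7], [8]. These guarantees do not concern the delay of the full stream. Closest to our work are the schedulers of Li, Li and Eryilmaz, which add the time since last service to the MaxWeight rule. They are throughput optimal, with a service regularity guarantee that depends on the system statistics [9], and can be tuned to retain heavy-traffic optimality [10]. Sathyavageeswaran et al. [11] find the structure of the optimal policy for a weighted sum of age and queue length on one processor. We know of no earlier result that bounds the age of every source while comparing the delay of every source with that of an arbitrary policy.

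Talak and Modiano [1] asked whether age and delay can be minimized together. They studied one source whose service time distribution is a design variable, showed that approaching the minimum age makes the delay variance diverge, and left other systems open. Their corresponding argument for mean delay uses the Pollaczek–Khinchine formula. It does not cover preemptive-resume last come first serve, whose mean delay under Poisson arrivals depends on the service distribution only through its mean [12]. This leads to the following question.

*In a preemptive network with given packet lengths, how fresh can all sources be kept without losing control of their delays?*

For Poisson sources and exponential lengths, we show that the answer is a factor of two, and we determine the worst-case price of approaching it.

### A. Contributions

1. We convert an arbitrary policy, on an arbitrary convex capacity region, into one whose ages are all within a factor $2+\varepsilon$ of optimal. The delay guarantee holds for each source separately and does not depend on the number of sources (Theorem 2).
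2. We prove a matching worst-case lower bound. This determines the tradeoff, up to absolute constants, jointly in the age target, the spare capacity and the reference backlog (Theorem 1).
3. On a single server, the delay ratio is at most $1+1/\varepsilon$ at age factor $2+\varepsilon$. It can be unbounded at every factor between one and two (Theorem 3).
4. We extend the conversion to bounded packet length distributions, with a larger age factor (Theorem 4).

Driving a real network by a simulated one is an established technique; see Shah, Walton and Zhong [14]. Our scheduler simulates several dependent networks. The coupling it needs belongs to the theory of sums with prescribed marginals [15], [16], and we construct it directly. The lower bound uses the principle of Berry and Gallager [17] and Neely [18] that a queue with little control over its drift must be long.

### B. Organization

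Section II gives the model and Section III states the results. Section IV treats the single server. Sections V and VI prove the upper and lower bounds for networks, and Section VII concludes. Three proofs are deferred to the Appendix.

## II. System Model

There are $n$ independent sources. Source $i$ generates packets as a Poisson process of rate $\lambda_i$. Except in Theorem 4, its packet lengths are i.i.d. exponential with mean $1/\mu_i$. Its load is $\rho_i=\lambda_i/\mu_i$.

The *capacity region* $\mathcal C\subset\mathbb R_+^n$ is compact, convex, and closed under decreasing any coordinate. At time $t$ the scheduler picks a rate vector $s(t)\in\mathcal C$ and divides $s_i(t)$ among the packets of source $i$. We set $s_i(t)=0$ if there are none. This covers a shared server, bandwidth-sharing networks [13], and switches or wireless links with instantaneous time-sharing.

A *policy* is causal, may be randomized, and does not see packet lengths in advance. It may preempt and resume packets, but may not drop them. The network has *slack* $\delta\in(0,1]$ if $(1+\delta)\rho\in\mathcal C$. It starts empty, with all ages zero.

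### A. Delay and Age of Information

Let $Q_i(t)$ be the number of undelivered packets of source $i$, and let $A_i(t)$ be its age. For a policy $\pi$, define

$$\bar A_i(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E A_i(u)\,du,\qquad \bar Q_i(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E Q_i(u)\,du .$$

Following Little's law, the mean delay is $\bar Q_i/\lambda_i$. A policy is *stable* if every $\bar Q_i$ is finite.

Let $\tau_i(t)$ be the time since source $i$ last generated a packet, or $t$ if it has generated none. Since $A_i(t)\ge\tau_i(t)$, every policy has $\bar A_i\ge1/\lambda_i$. A policy is **$\alpha$-fresh** if $\bar A_i\le\alpha/\lambda_i$ for all $i$. Our upper bounds on age use a form of the calculation in [4].

**Lemma 1.** *If the newest undelivered packet of source $i$ is always served at rate at least $r$, then $\bar A_i\le1/\lambda_i+1/(\mu_ir)$.*

*Proof.* By memorylessness, the system can be built using a Poisson process of rate $\mu_ir$, independent of the generation times, at whose points the newest undelivered packet, if any, is delivered. Just after such a point, $A_i=\tau_i$. Look back from time $t$ to the last such point, and from there to the last generation. ∎

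### B. Time Averages

In lower bounds, $\langle X\rangle$ denotes the limit of $t^{-1}\int_0^t\mathbb EX(u)\,du$ along a sequence of horizons, thinned so that all the limits we use exist. The *drift* of a jump process is the sum of its jump sizes times their intensities. A bounded process with bounded jump rate has average drift zero.

If $\bar Q_i<\infty$, then $\mathbb EQ_i(t)=O(\sqrt t)$, because this function grows at rate at most $\lambda_i$ and has integral $O(t)$. In particular, $\langle s_i\rangle=\rho_i$.

**Lemma 2.** *Suppose $\lambda_i=1$ and $\bar A_i\le3$, and let $g_i=\min(A_i-\tau_i,M)$ for some $M>0$. Then $g_i$ is constant between events, rises by at least $\tau_i\mathbb 1\{A_i\le M\}$ at a generation, and falls by at most $g_i$ at a delivery. Also,*

$$\langle\tau_i\rangle=1,\qquad\langle g_i\rangle\le\bar A_i-1,\qquad\langle\tau_i\mathbb 1\{A_i>M\}\rangle\le\sqrt{6/M}.$$

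*Proof.* A generation raises $A_i-\tau_i$ to $A_i$, and $g_i$ is always nonnegative. The variable $\tau_i(t)$ is a unit exponential truncated at $t$. The last bound follows from the Cauchy–Schwarz and Markov inequalities. ∎

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Age-Delay Tradeoff

Suppose that a stable policy $\pi$ keeps the mean backlogs of certain sources at most $N$. We ask how large these backlogs must become when all sources have to be fresh. Define

$$T(\alpha,\delta,N)=\sup_{\text{network},\ \pi}\ \ \inf_{\pi'}\ \ \max_{i:\ \bar Q_i(\pi)\le N}\bar Q_i(\pi').$$

The supremum is over all networks with slack $\delta$, of any size, and all stable $\pi$. The infimum is over stable $\alpha$-fresh policies. An empty maximum is zero.

**Theorem 1.** *For all $\varepsilon,\delta\in(0,1]$ and $N\ge1$,*

$$c\,\Phi\le T(2+\varepsilon,\delta,N)\le C\,\Phi,\qquad\text{where}\quad\Phi=\min\left\{\frac1\delta,\ \frac{N+\log(2+\varepsilon/\delta)}{\varepsilon}\right\}.$$

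The term $1/\delta$ comes from reserving rate $(1+\delta)\rho_i$ for each source and serving its newest packet first. This policy is 2-fresh by Lemma 1, and each source is an M/M/1 queue with mean backlog $1/\delta$. It gives up all the benefits of sharing and of priorities. The next theorem recovers them and supplies the other term.

**Theorem 2.** *Let $\varepsilon\in(0,1]$. For every network with slack $\delta$ and every policy $\pi$, there is a $(2+\varepsilon)$-fresh policy $\pi'$ such that, for every source $i$,*

$$\bar Q_i(\pi')\le\frac C\varepsilon\Big(\bar Q_i(\pi)+\log(2+\varepsilon/\delta)\Big).$$

The construction uses $\pi$ only as a subroutine. It therefore applies to delay-optimal policies even when their structure is unknown.

The factor two cannot be lowered. Consider a single server, $\mathcal C=\{s:\sum_is_i\le1\}$, with $\sum_i\rho_i<1$. Let $A_i^*=1/\lambda_i+1/\mu_i$, which is the optimal age of source $i$ when it has the server to itself [4], [5].

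**Theorem 3.** *The following statements hold for a single server.*

1. *For every $\varepsilon>0$ and all weights $c_i\ge0$, there is a $(2+\varepsilon)$-fresh policy $\pi'$ with*
$$\sum_ic_i\bar Q_i(\pi')\le\Big(1+\frac1\varepsilon\Big)\inf_\pi\sum_ic_i\bar Q_i(\pi).$$
2. *For every $\alpha\in(1,2)$, there is a family of two-source systems, with fixed loads and $\mu_1\to\infty$, in which:*
   - *(a) some policy has $\bar Q_1+\bar Q_2=O(1)$;*
   - *(b) some stable policy has $\bar A_i\le\alpha A_i^*$ for both sources;*
   - *(c) every policy with $\bar A_2\le\alpha A_2^*$ has $\bar Q_1=\Omega(\mu_1)$.*

In part 2, low age and low delay are each attainable, but not together.

The intuition for the threshold is as follows. *Serving a source steadily at its own load gives it twice its minimum age, and every stable network can afford this for all sources at once. A lower age requires serving fresh packets faster than the load. If these packets are long, the capacity is borrowed for a long time, and a source with short packets builds a large backlog meanwhile.*

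Memorylessness is not needed for a conversion of this kind.

**Theorem 4.** *Let the packet lengths of source $i$ be i.i.d. copies of $S_i/\mu_i$, where $\mathbb ES_i=1$ and $0<S_i\le\ell$. For every such network with slack $\delta$, every $\varepsilon\in(0,1]$ and every policy $\pi$, there is a policy $\pi'$ such that, for all $i$,*

$$\bar A_i(\pi')\le\frac{1+\varepsilon}{\lambda_i}\Big(2+\frac{\mathbb ES_i^2}2\Big),\qquad\bar Q_i(\pi')\le\frac{C\ell}\varepsilon\Big(\bar Q_i(\pi)+\log(2+\varepsilon/\delta)\Big).$$

The proof is in Appendix C. We do not claim that this age factor is optimal.

## IV. Single Server System

### A. Above the Threshold

*Proof of Theorem 3, part 1.* Let $\theta=1/(1+\varepsilon)$, and order the sources by decreasing $c_i\mu_i$. Give rate $\theta\rho_i$ to each nonempty source, and the remaining capacity to the first nonempty source. Each source serves its newest packet first. By Lemma 1 this policy is $(2+\varepsilon)$-fresh.

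For the delay we use the workload comparison behind the classical conservation laws [19]. Put $r_j=\sum_{i\le j}\rho_i$ and $V_j=\sum_{i\le j}Q_i/\mu_i$. By memorylessness, $\mathbb EV_j$ is the expected workload of the first $j$ sources. A work-conserving server of speed $v>r_j$, fed only by these sources, has mean workload

$$\frac{\sum_{i\le j}\rho_i/\mu_i}{v-r_j}.\tag{1}$$

Under every policy, the long-run average of $\mathbb EV_j$ is at least (1) with $v=1$. Our policy drains this workload, whenever it is positive, at rate at least

$$1-\theta\sum_{i>j}\rho_i\ \ge\ r_j+(1-\theta)(1-r_j).$$

Its average is thus at most $1/(1-\theta)=1+1/\varepsilon$ times the lower bound. Its backlog process is an ergodic Markov chain, so its time averages converge. Finally,

$$\sum_ic_iQ_i=\sum_j(c_j\mu_j-c_{j+1}\mu_{j+1})V_j,$$

where $c_{n+1}\mu_{n+1}=0$ and all the coefficients are nonnegative. ∎

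### B. Below the Threshold

*Proof of Theorem 3, part 2.* Choose $\eta>0$ so small that $1/(1-\sqrt\eta)\le\alpha$ and $\alpha(1+\eta)-1<1-\eta$. Set

$$\rho_1=1-\eta,\qquad\rho_2=\eta(1-\eta),\qquad\lambda_2=1.$$

(a) Give source 1 preemptive priority. Then $\bar Q_1=(1-\eta)/\eta$, and (1) gives $\bar Q_2\le(1+\mu_2/\mu_1)/\eta^2$.

(b) Guarantee the two sources rates $1-\sqrt\eta$ and $\sqrt\eta$, pass unused capacity to the other source, and serve newest packets first. This policy is work conserving, hence stable. Lemma 1 gives $\bar A_1\le A_1^*/(1-\sqrt\eta)$ and $\bar A_2\le1+\sqrt\eta\le\alpha$.

(c) Suppose $\bar A_2\le\alpha A_2^*\le\alpha(1+\eta)$ and $\bar Q_1<\infty$. Since $g_2$ has average drift zero, Lemma 2 gives

$$\mu_2\langle s_2g_2\rangle\ge1-\sqrt{6/M}.$$

As $s_1\le1-s_2$, the drift of $g_2Q_1/\mu_1$ is at least

$$g_2(\rho_1-s_1)-\mu_2MQ_1/\mu_1\ \ge\ g_2(s_2-\eta)-\mu_2MQ_1/\mu_1 .$$

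Its average drift is also zero, because $\mathbb EQ_1(t)=O(\sqrt t)$. Combining these facts with $\mu_2\eta=1/(1-\eta)$, we obtain

$$1-\sqrt{6/M}\le\frac{\alpha(1+\eta)-1}{1-\eta}+\frac{\mu_2^2M}{\mu_1}\bar Q_1 .$$

The first term on the right is less than one. A sufficiently large $M$, independent of $\mu_1$, gives $\bar Q_1=\Omega(\mu_1)$. ∎

## V. General Networks: Achievability

We reserve a fraction $1-\kappa$ of the capacity for a constant-rate *lane*, which keeps the ages low. The rest runs $K$ slowed copies of $\pi$. A copy with a fraction $\kappa/K$ of both the capacity and the Poisson traffic is a time change of the original network, so it has the same mean backlogs.

The difficulty is to divide the traffic. Independent thinning would give the lane a backlog of $1/\delta$. To avoid this, the copies must absorb almost all the fluctuations of the traffic while carrying only a fraction $\kappa$ of its mean. Yet each copy must receive exactly Poisson input, since nothing is known about $\pi$ on any other input. Making the inputs of different copies dependent meets both requirements.

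### A. Splitting the Traffic

**Lemma 3.** *Let $v\ge1$, let $a\ge64$ be an integer, and let $K\ge2^{21}v$ be a multiple of $512$. Let $W$ be an integer random variable with mean $Ka$ and*

$$\mathbb Ee^{t(W-Ka)}\le e^{vKat^2}\qquad\text{for }|t|\le1/v.\tag{2}$$

*Then $W$ can be coupled with variables $P_1,\dots,P_K$, each exactly Poisson with mean $a$, so that*

$$\mathbb E\Big(W-\sum_{j=1}^KP_j\Big)^2\le K^2e^{-a/2}.$$

*Proof.* See Appendix A. ∎

In proving Theorem 2 we may assume $\delta\le\varepsilon$. Indeed, replacing $\delta$ by $\min(\delta,\varepsilon)$ changes the bound by at most a constant factor. Set $\kappa=\varepsilon/2$ and $v=4/\kappa$, and take the least $K$ allowed by Lemma 3. Put

$$a=\lceil64+2\log(\varepsilon/\delta)\rceil,\qquad\Lambda=Ka/\kappa,\qquad d=(1-\kappa)\delta\Lambda .$$

Then

$$K\le C/\varepsilon,\qquad(\delta/\varepsilon)Ka\le d\le2Ka,\qquad K^2e^{-a/2}\le Kd.\tag{3}$$

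We first define a virtual system. The following steps are performed independently for each source $i$.

1. *Lane ticks* occur as a Poisson process of rate $(1-\kappa)(1+\delta)\lambda_i$, independent of the generations.
2. Time is cut into blocks of length $\Lambda/\lambda_i$. In block $b\ge1$, let $Z_b$ and $Y_b$ count the generations and lane ticks. Draw an independent Poisson variable $B_b$ with mean $d$, and set $W_b=Z_b+B_b-Y_b$.
3. At the end of block $b$, draw $(P_{b,1},\dots,P_{b,K})$ from the conditional law given $W_b$ in Lemma 3. For $b=0$, use independent Poisson variables with mean $a$.
4. During block $b+1$, *release* $P_{b,j}$ virtual packets to copy $j$, at independent uniform times.

Lemma 3 applies in step 3. The mean of $W_b$ is $\kappa\Lambda=Ka$. Its three independent Poisson terms have means summing to at most $4\Lambda=vKa$, which gives (2).

For fixed $j$, the counts $P_{b,j}$ are i.i.d. Poisson. Hence copy $j$ receives independent Poisson streams of rates $\kappa\lambda_i/K$. Give the virtual packets independent exponential lengths with means $1/\mu_i$. Copy $j$ runs $\pi$ on the clock $\kappa t/K$, and serves at rates $(\kappa/K)s^j(t)$ with $s^j(t)\in\mathcal C$. Its backlogs $Q_i^j(t)$ have long-run averages $\bar Q_i(\pi)$.

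Finally, let the *pool* $X_i(t)$ start at zero and increase by one at each generation. It decreases by one at each lane tick and each release, unless it is zero.

**Lemma 4.** *The long-run average of $\mathbb EX_i(t)$ is at most $CKa$.*

*Proof.* We omit the index $i$. Let $J(t)$ be the number of generations, minus the numbers of lane ticks and releases, up to time $t$. Then $X(t)=\sup_{u\le t}(J(t)-J(u))$. Write

$$P_b=\sum_jP_{b,j},\qquad e_b=W_b-P_b,\qquad\Sigma_b=\sum_{h=1}^b(e_h-B_h).$$

Let $M_b$ be $P_b$ plus the largest absolute difference between generations and lane ticks over initial segments of block $b+1$. For $t$ in that block, $|J(t)+P_0-\Sigma_b|\le M_b$. Therefore

$$X(t)\le M_b+\max_{0\le h\le b}\Big(\Sigma_b-\Sigma_h+\frac{(b-h)d}2\Big)+\max_{0\le h\le b}\Big(M_h-\frac{(b-h)d}2\Big).\tag{4}$$

Call the first maximum $G_b$. It satisfies $G_{b+1}=(G_b+\Delta_{b+1})^+$, where the variables $\Delta_b=e_b-B_b+d/2$ are i.i.d. with mean $-d/2$. Squaring gives

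$$\mathbb EG_{b+1}^2\le\mathbb EG_b^2-d\,\mathbb EG_b+\mathbb E\Delta_1^2.\tag{5}$$

By Lemma 3 and (3), $\mathbb E\Delta_1^2\le2Kd+2d+d^2/2$. Summing (5) shows that the long-run average of $\mathbb EG_b$ is at most $2K+2+d/2\le CKa$.

Next we claim that

$$\mathbb Ee^{M_b/(2K)}\le e^{Ca}.\tag{6}$$

Convexity gives $\mathbb Ee^{P_b/K}\le\mathbb Ee^{P_{b,1}}=e^{(e-1)a}$. Within a block, the difference between generations and lane ticks is a linear trend, of size at most $|Ka-d|\le Ka$, plus a martingale $m$. Doob's inequality gives $\mathbb E\sup e^{\pm m/K}\le4e^{4\Lambda/K^2}\le4e^a$. The Cauchy–Schwarz inequality now proves (6).

By Jensen's inequality, $\mathbb EM_b\le CKa$, and the last maximum in (4) has mean at most

$$2K\log\sum_{h\ge0}e^{Ca-hd/(4K)}\le2K\big(Ca+\log(1+4K/d)\big).$$

This is at most $CKa$, since $K/d\le\varepsilon/\delta\le e^{a/2}$. ∎

### B. The Scheduling Policy

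*Proof of Theorem 2.* The policy $\pi'$ maintains the virtual system and offers the rates

$$\hat s(t)=(1-\kappa)(1+\delta)\rho+\frac\kappa K\sum_{j=1}^Ks^j(t).\tag{7}$$

This vector lies in $\mathcal C$ by convexity. All of $\hat s_i(t)$ goes to the newest undelivered real packet of source $i$. If there is none, the scheduler simulates the service of an exponential packet instead.

Completions of source $i$, real or simulated, occur with intensity $\mu_i\hat s_i(t)$. Each is credited at random to the lane or to one virtual packet, in proportion to their rates in (7). Lane ticks then have the required constant intensity, and each virtual packet completes with intensity $\mu_i$ times its service rate. These are the transition intensities of the virtual system, so the scheduler reproduces its law causally.

On every sample path,

$$Q_i(t)\le X_i(t)+\sum_{j=1}^KQ_i^j(t).$$

Indeed, a generation raises both sides by one, and a release does not lower the right side. A completion lowers the right side by at most one, and lowers the left side by one unless it is already zero.

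Lemma 4 now gives $\bar Q_i(\pi')\le K\bar Q_i(\pi)+CKa$, which is the required bound. Since $\hat s_i\ge(1-\kappa)\rho_i$ and $1/(1-\kappa)\le1+\varepsilon$, Lemma 1 shows that $\pi'$ is $(2+\varepsilon)$-fresh. ∎

Together with the reservation policy of Section III, this proves the upper bound in Theorem 1.

## VI. General Networks: Converse

We now prove the lower bound in Theorem 1. We may assume $\delta\le\varepsilon$. Otherwise, raising $\varepsilon$ to $\delta$ only weakens the age constraint and leaves $\Phi=1/\delta$.

### A. The Network

Fix $p\in[1/2,1)$ and let $\gamma=1-p$. There are $k$ *slow* sources, with mean packet length one and generation rate $\lambda=p/(1+\delta)\ge1/4$. For each $I\subseteq\{1,\dots,k\}$, put

$$w_I=p^{|I|}\gamma^{k-|I|}.$$

For each $I$ there is also a group of $m$ *fast* sources, each with generation rate $\lambda_f$ and load $w_I/(1+\delta)$.

*Mode* $I$ serves each slow source in $I$, and each fast source in group $I$, at rate one. The region $\mathcal C$ consists of the vectors dominated by mixtures of modes. The mixture $w$ shows that the network has slack $\delta$.

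The reference policy $\pi$ pads each slow stream with simulated packets up to rate $p$. It uses the mode given by the set of nonempty padded queues. These are independent M/M/1 queues with load $p$, so every slow source $l$ has

$$\bar Q_l(\pi)\le p/\gamma.\tag{8}$$

The mode has stationary law $w$, so each fast source is offered more than its load. Its net input over the regeneration cycles of the slow queues has negative mean and finite moments of all orders. Hence its mean backlog is finite, and $\pi$ is stable.

### B. Fresh Policies Have Little Control

Let $\pi'$ be any stable $(2+\varepsilon)$-fresh policy. Its rate vector at time $t$ is dominated by a mixture with weights $w_Iu_I(t)$, where $\sum_Iw_Iu_I(t)=1$.

Let $q(t)$ be the vector of slow backlogs. By stability, the averages $\langle\mathbb 1\{q(t)=q\}\rangle$ form a probability law. In this section, $\mathbf E$ and $\mathbf P$ refer to this law. Let $\bar u_I(q)$ and $\bar s_l(q)$ be the time averages of $u_I$ and $s_l$ conditional on $q(t)=q$. We write $\operatorname{av}_l$ for the average over the $k$ slow sources.

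**Lemma 5.** *Fix $p$, $k$ and $\beta\in(0,1)$. If $m$ and $\lambda_f$ are large enough, then every such $\pi'$ satisfies, for all $I$,*

$$\mathbf E\frac1{\bar u_I+\beta}\le(1+\delta)(1+\varepsilon+2\beta).$$

*Proof.* See Appendix B. ∎

Below, $\beta$ is small and $k$ is large, depending only on $\varepsilon$, $\delta$ and $p$. The values of $m$ and $\lambda_f$ are then taken from Lemma 5. Define the following functions of $q$:

$$h_I=\frac{\bar u_I+\beta}{1+\beta},\qquad\chi=\sum_I\frac{w_I}{h_I}-1=\sum_Iw_I\frac{(h_I-1)^2}{h_I},\qquad\sigma_l=\sum_{I\ni l}w_Ih_I .$$

Here we used $\sum_Iw_Ih_I=1$. Since $(1+\delta)(1+\varepsilon)\le1+3\varepsilon$, Lemma 5 gives, for small $\beta$,

$$\mathbf E\chi\le4\varepsilon.\tag{9}$$

The rate offered to slow source $l$ is $o_l=\sum_{I\ni l}w_I\bar u_I$. Stability gives $\mathbf E\bar s_l=p/(1+\delta)$ and $\mathbf E\bar u_I\ge1/(1+\delta)$. The latter implies $\mathbf Eo_l\le1-\gamma/(1+\delta)$. Thus

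$$\bar s_l\le o_l,\qquad|o_l-\sigma_l|\le\beta,\qquad\mathbf E(o_l-\bar s_l)\le\delta.\tag{10}$$

**Lemma 6.** *For every $q$ and every $f\in[0,1]^k$, with $\bar f=\operatorname{av}_lf_l$,*

$$\frac{p\bar f-k^{-1/2}}{1+\chi}\ \le\ \operatorname{av}_lf_l\sigma_l\ \le\ (p+\gamma\chi)\bar f+\sqrt{\chi/k}.$$

*Proof.* Draw $I$ from $w$, and put $F=k^{-1}\sum_{l\in I}f_l$. Then $0\le F\le\bar f$, $\mathbb E_wF=p\bar f$ and $\operatorname{Var}_wF\le1/(4k)$. The quantity to be bounded is $\mathbb E_w[hF]$.

For the lower bound, Cauchy–Schwarz gives $(1+\chi)\mathbb E_w[hF]\ge(\mathbb E_w\sqrt F)^2$. Moreover,

$$(\mathbb E_w\sqrt F)^2\ge\mathbb E_wF-\mathbb E_w\big(\sqrt F-\sqrt{\mathbb E_wF}\big)^2\ge p\bar f-\mathbb E_w|F-p\bar f|\ge p\bar f-k^{-1/2}.$$

For the upper bound, let $h'=\min(h,2)$ and $y=\mathbb E_w(h-h')$. We have $h-h'\le(h-1)^2/h$ and $(h'-1)^2\le2(h-1)^2/h$. Hence $y\le\chi$ and $\operatorname{Var}_wh'\le2\chi$. Therefore

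$$\mathbb E_w[hF]\le y\bar f+(1-y)p\bar f+\operatorname{Cov}_w(h',F)\le(p+\gamma\chi)\bar f+\sqrt{\chi/k}.\qquad∎$$

### C. Age-Delay Tradeoff

Let $Q^*=\mathbf E\operatorname{av}_lq_l$. By Fatou's lemma, some slow source has $\bar Q_l(\pi')\ge Q^*$. We bound $Q^*$ in two ways. The first uses the fact that long queues cannot be drained quickly.

**Lemma 7.** *For small $\beta$ and large $k$, we have $Q^*\ge1/\big(24(\delta+5\varepsilon\gamma)\big)$.*

*Proof.* Apply the upper bound of Lemma 6 with $f_l=\mathbb 1\{\sigma_l>p\}$. Together with (9), (10) and $p-\lambda\le\delta$, this gives

$$r:=\mathbf E\operatorname{av}_l(\bar s_l-\lambda)^+\le\beta+\delta+4\varepsilon\gamma+2\sqrt{\varepsilon/k}\le\delta+5\varepsilon\gamma .$$

Let $x_j=\mathbf E\operatorname{av}_l\mathbb 1\{q_l=j\}$. Balancing the crossings between levels $j$ and $j+1$ gives

$$\lambda(x_j-x_{j+1})=\mathbf E\operatorname{av}_l(\bar s_l-\lambda)\mathbb 1\{q_l=j+1\}.$$

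Summing from $j$ to infinity shows that $x_j\le r/\lambda\le4r$. A law on the nonnegative integers whose masses are at most $4r$ has mean at least $1/(8r)-1/2$. Also $Q^*\ge\lambda\ge1/4$, because $\bar s_l\le q_l$. Hence $3Q^*\ge Q^*+1/2\ge1/(8r)$. ∎

The second bound uses the fact that service cannot be withheld from short queues, although very little of it may be wasted.

**Lemma 8.** *Let $p=1/2$ and $\varepsilon>300\delta$. For small $\beta$ and large $k$,*

$$Q^*\ge\frac1{64\varepsilon}\log\frac\varepsilon{300\delta}.$$

*Proof.* Put $\eta=300\delta/\varepsilon$ and $\theta=\log(1+32\varepsilon)$. Let

$$f_l=e^{-\theta q_l},\qquad z=\operatorname{av}_lf_l,\qquad\zeta=\frac z{z+\eta}.$$

The drift of $z$ is $(e^\theta-1)\operatorname{av}_lf_l(s_l-\lambda e^{-\theta})$. Its jumps have size at most $1/k$ and total rate at most $2k$. The bounded process $\log(z+\eta)$ has average drift zero, so Taylor's formula gives

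$$\mathbf E\,\frac{\operatorname{av}_lf_l(\bar s_l-\lambda e^{-\theta})}{z+\eta}\le\frac1{k\eta^2(e^\theta-1)}.$$

By (10) and the lower bound of Lemma 6,

$$\operatorname{av}_lf_l\bar s_l\ge\frac z{2(1+\chi)}-k^{-1/2}-\beta-\operatorname{av}_l(o_l-\bar s_l).$$

Since $\lambda\le1/2$, it follows that

$$\mathbf E\Big[\zeta\Big(\frac1{1+\chi}-e^{-\theta}\Big)\Big]\le\frac{2\delta}\eta+o(1)=\frac\varepsilon{150}+o(1).\tag{11}$$

The error tends to zero as $\beta\to0$ and $k\to\infty$, uniformly in $\pi'$.

Suppose $x=\mathbf E\zeta\ge1/4$. By Cauchy–Schwarz and (9),

$$\mathbf E\frac\zeta{1+\chi}\ge\frac{x^2}{x+4\varepsilon}\ge\frac x{1+16\varepsilon}.$$

The left side of (11) is then at least $4\varepsilon/\big((1+16\varepsilon)(1+32\varepsilon)\big)>\varepsilon/141$, a contradiction.

Thus $\mathbf E\zeta<1/4$, which implies $\mathbf P(z<\eta)>1/2$. On this event, Jensen's inequality gives $\operatorname{av}_lq_l\ge\theta^{-1}\log(1/\eta)$. The claim follows since $\theta\le32\varepsilon$. ∎

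*Proof of the lower bound in Theorem 1.* Let $L=\log(2+\varepsilon/\delta)$.

If $L\le12N$, take $p=N/(N+1)$. Lemma 7 gives $Q^*\ge\frac1{144}\min(1/\delta,N/\varepsilon)\ge c\,\Phi$.

If $L>12N$, take $p=1/2$. Then $\log(\varepsilon/(300\delta))\ge L-6\ge L/2$, and Lemma 8 gives $Q^*\ge L/(128\varepsilon)\ge c\,\Phi$.

In both cases, (8) shows that every slow source has $\bar Q_l(\pi)\le N$. ∎

## VII. Conclusion

In preemptive single-hop networks with Poisson sources and exponential packet lengths, the conflict between age and delay has a threshold at twice the minimum age. Above it, any policy can be made fresh for all sources, at a price that does not depend on the size of the network or the shape of its convex capacity region. Theorem 1 gives the order of this price in the worst case. Below it, the price can be unbounded even on one server.

Our absolute constants for general networks are very large, and we have not tried to optimize them. Practical constants, the exact threshold for other length distributions, and multi-hop networks remain open.

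## Appendix

### A. Proof of Lemma 3

We draw most of the $K$ variables independently from a law $\nu$, and choose the others to correct the sum. A fixed-point argument selects $\nu$ so that the average marginal is Poisson.

Let $k=K/256$, which is even, and let $\varphi$ be the Poisson law with mean $a$. Let $\mathcal N$ be the set of laws $\nu$ on $\mathbb Z_+$ with mean $a$ and $\nu\le2\varphi$ pointwise. It is nonempty, convex and compact in $\ell^1$.

**Step 1: concentration.** Fix $\nu\in\mathcal N$, and draw $V_1,\dots,V_{K-k}$ i.i.d. from $\nu$, independently of $W$. Since $e^x-1-x\ge0$ and $\nu\le2\varphi$, for $|t|\le1$ we have

$$\mathbb Ee^{t(V_1-a)}\le1+2\big(e^{a(e^t-1-t)}-1\big)\le e^{2at^2}.$$

The variable $\xi=(W-\sum_jV_j)/k-a$ has mean zero. For $|z|\le4$, condition (2) gives

$$\mathbb Ee^{z\xi}\le e^{(v+2)Kaz^2/k^2}\le e^{az^2/8}.$$

Chernoff's bound, with $z=4y/a$ and with $z=2$, yields

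$$\mathbb P(|\xi|\ge y)\le2e^{-2y^2/a}\ \ (0\le y\le a),\qquad\mathbb P(|\xi|\ge a/2+y)\le2e^{-a/2-2y}\ \ (y\ge0).\tag{12}$$

Let $\hat\xi$ be $\xi$ clipped to $[-a/2,a/2]$, and let $h=\mathbb E\hat\xi$. Integrating the second bound shows that $|h|$ and $\mathbb E(\xi-\hat\xi)^2$ are both at most $e^{-a/2}$.

**Step 2: correcting the sum.** Let $r=\lceil\sqrt a\,\rceil$. Independently draw $\omega$ uniform on $(0,1)$ and $R$ uniform on $\{-r,\dots,r\}$. Define

$$U_j=a+\Big\lfloor\hat\xi-h+\frac{j+\omega}k\Big\rfloor+(-1)^jR,\qquad0\le j<k.$$

The terms in $R$ cancel in the sum, and $k\hat\xi$ is an integer. The identity $\sum_{j=0}^{k-1}\lfloor x+j/k\rfloor=\lfloor kx\rfloor$ therefore gives

$$W-\sum_jV_j-\sum_jU_j=k(\xi-\hat\xi)-\lfloor\omega-kh\rfloor .$$

The second moment of this error is at most

$$2k^2e^{-a/2}+2\big(k^2h^2+k|h|\big)\le K^2e^{-a/2}.$$

**Step 3: the correcting law.** Let $\psi_\nu$ be the law of $U_j$ for a uniformly chosen $j$. It is the law of $a+\lfloor\hat\xi-h+\omega\rfloor+R$. It has mean $a$, and is supported on points $a+x$ with $|x|\le a/2+r+2<a$.

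Since $(r+2)^2\le2a$, we have $\big((|x|-r-2)^+\big)^2\ge x^2/2-2a$. Thus (12) gives

$$\psi_\nu(a+x)\le\frac{\mathbb P(|\xi|\ge|x|-r-2)}{2r+1}\le\frac{e^4}{\sqrt a}\,e^{-x^2/a}.$$

The inequalities $j!\le e\sqrt j\,(j/e)^j$ and $\log y\le y-1$ give, for $|x|<a$,

$$\varphi(a+x)\ge\frac{e^{-x^2/a}}{e\sqrt{2a}}.$$

Hence $\psi_\nu\le\sqrt2\,e^5\varphi\le256\varphi$.

**Step 4: the fixed point.** By Step 3, the map $\nu\mapsto(256\varphi-\psi_\nu)/255$ sends $\mathcal N$ into itself. It is continuous, because the law of $\hat\xi$ and its mean $h$ depend continuously on $\nu$, and the law of $\lfloor x+\omega\rfloor$ is continuous in $x$. Schauder's theorem gives a law $\nu$ with

$$\tfrac{255}{256}\,\nu+\tfrac1{256}\,\psi_\nu=\varphi .$$

For this $\nu$, let $P_1,\dots,P_K$ be the variables $V_j$ and $U_j$ in uniformly random order. Each has law $\varphi$, and Step 2 bounds the error. ∎

### B. Proof of Lemma 5

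Fix a group $I$, and measure time and age in units of $1/\lambda_f$. Each source in the group generates at rate one. Its delivery intensity is at most

$$U(t)=(1+\delta)u_I(t)\le2/w_I .$$

The slow state $q(t)$ jumps at rate at most $2k/\lambda_f$.

Let $G$ and $H$ be the averages over the group of $g_i$ and of $\tau_i\mathbb 1\{A_i\le M\}$, respectively. By Lemma 2, the drift of $G$ is at least $H-UG$, and $\langle G\rangle\le1+\varepsilon$. The variables $\tau_i(t)$ are independent under every policy, so Lemma 2 also gives

$$\langle(1-H)^+\rangle\le m^{-1/2}+\sqrt{6/M}.\tag{13}$$

The jumps of $G$ have size at most $M/m$ and total rate at most $m(1+2/w_I)$. By Taylor's formula, the drift of $\log(G+\beta)$ is at least

$$\frac H{G+\beta}-U-\frac{M^2(1+2/w_I)}{2m\beta^2}.$$

Let $y(q)=1/\big((1+\delta)(\bar u_I(q)+\beta)\big)\le1/\beta$. The bounded process $y(q(t))^2\log(G+\beta)$ has average drift zero. The jumps of $q$ contribute to this drift at most

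$$\frac{2k}{\lambda_f\beta^2}\max_{0\le x\le M}|\log(x+\beta)|$$

in absolute value. Choose $M$ large, and then $m$ and $\lambda_f$ large. These two error terms and (13) then give, uniformly in the policy,

$$\Big\langle\frac{y^2}{G+\beta}\Big\rangle\le\langle y^2U\rangle+\beta=\mathbf E\big[y^2(1+\delta)\bar u_I\big]+\beta\le\mathbf Ey+\beta .$$

Finally, $y^2/(G+\beta)\ge2y-G-\beta$. Hence $\mathbf Ey\le\langle G\rangle+2\beta\le1+\varepsilon+2\beta$. ∎

### C. Proof of Theorem 4

We modify the construction of Section V. Keep $\kappa$, $a$ and the assumption $\delta\le\varepsilon$. Take $v=C_1\ell/\kappa$ for a large absolute constant $C_1$, and the least $K$ allowed by Lemma 3. Use two *teams* of $K$ copies, where each copy has capacity share $\kappa/(2K)$. Set $\Lambda=2Ka/\kappa$ and $d=(1-\kappa)\delta\Lambda$. Then

$$K\le C\ell/\varepsilon,\qquad(\delta/\varepsilon)Ka\le d\le4Ka,\qquad K^2e^{-a/2}\le Kd.$$

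We describe one source and omit its index.

**Packets and age.** Real packets now wait, unserved, in the pool. The lane serves packets back to back, without preemption, at speed $(1-\kappa)(1+\delta)\rho$. At each start it takes the newest packet in the pool, or a simulated packet if the pool is empty. A release sends the oldest pool packet to a copy if the pool holds at least two packets, and sends a simulated packet otherwise.

Lengths can be sampled when packets leave the pool. Thus the lane's service times are $S^{(1)}/f,S^{(2)}/f,\dots$, where $f=(1-\kappa)(1+\delta)\lambda$. The $S^{(j)}$ are i.i.d. copies of $S$, independent of the generations. The lengths in each copy are likewise i.i.d. and independent of the release times.

The most recently generated packet is never released to a copy. So at each lane completion, the newest packet generated before that service began has been delivered. By renewal theory, the time since the start of the last completed lane service has long-run average $(1+\mathbb ES^2/2)/f$. Hence

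$$\bar A\le\frac1\lambda+\frac{1+\mathbb ES^2/2}f ,$$

which gives the age bound because $1/f\le(1+\varepsilon)/\lambda$.

Define $X$ as before, with lane starts in place of ticks. By induction over events, the real pool holds at most $X+1$ packets. Therefore $Q\le X+2+\sum_jQ^j$.

**Block counts.** Put $y=f\Lambda/\lambda\in[\Lambda/2,2\Lambda]$, so that $y\ge\ell$. The number of lane starts in the first $b$ blocks is

$$N_b=\min\{j\ge0:S^{(1)}+\dots+S^{(j)}\ge by\}.$$

By optional stopping, $m_b=\sum_{j\le N_b}(1-S^{(j)})$ is a martingale. Also $|by+m_b-N_b|\le\ell$. With independent uniform variables $\omega_b$, set

$$\hat N_b=\lfloor by+m_b+\omega_b\rfloor,\qquad\hat Y_b=\hat N_b-\hat N_{b-1}.$$

Then $|\hat N_b-N_b|\le\ell+1$, and $\hat Y_b$ is known by the end of block $b+1$.

Let $\mathcal F_b$ contain the first $N_b$ lane lengths and all counts and random draws with block index at most $b$. The variable $\hat Y_b-y$ is $m_b-m_{b-1}$ plus the difference of two unbiased rounding errors. Hence $\mathbb E[\hat Y_b\mid\mathcal F_{b-2}]=y$.

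For $|t|\le1/(4\ell)$ and $u=t+4\ell t^2$, we have $\mathbb Ee^{-uS}\le e^{-u+\ell u^2}\le e^{-t}$. Thus the partial products of $\exp\big(t(1-S^{(j)})-4\ell t^2S^{(j)}\big)$ form a supermartingale. The lengths with indices in $(N_{b-1},N_b]$ sum to at most $y+\ell$, so

$$\mathbb E\big[e^{t(m_b-m_{b-1})}\mid\mathcal F_{b-1}\big]\le e^{4\ell(y+\ell)t^2}.\tag{14}$$

Define $W_b=Z_b+B_b-\hat Y_b-Ka$. Given $\mathcal F_{b-2}$, it has mean $Ka$. Combine (14) with Hoeffding's lemma for the rounding errors and the Cauchy–Schwarz inequality. This gives

$$\mathbb E\big[e^{t(W_b-Ka)}\mid\mathcal F_{b-2}\big]\le e^{C\ell\Lambda t^2}\qquad\text{for }|t|\le1/(8\ell).$$

So (2) holds conditionally when $C_1$ is large.

**Releases.** For block $b$, assign the total $W_b$ to team $b\bmod2$, and the constant total $Ka$ to the other team. Split the constant total by Lemma 3, using fresh randomness. Split $W_b$ by applying Lemma 3 to its conditional law given that team's earlier totals and counts. These earlier data are $\mathcal F_{b-2}$-measurable, apart from the independent split of a constant in block $b-1$. The hypotheses of the lemma therefore hold.

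Release these counts at uniform times in block $b+2$. In the first two blocks use independent Poisson counts. Each count is Poisson with mean $a$ given its team's past, so every copy again receives independent Poisson streams. Its mean backlogs are those of $\pi$.

**The pool.** Decomposition (4) still holds, with $P_b$ and $e_b$ summed over both teams, and with $P_{b-1}+\ell+1$ added to $M_b$.

Each team's errors are martingale differences for that team's history, with second moments at most $Kd$. Split $e_b-B_b+d/2$ into the two team errors, each minus $d/8$, and the term $3d/4-B_b$. The first maximum in (4) is at most the sum of the three corresponding maxima. The squaring argument (5) bounds the long-run average of each by $C(K+d)\le CKa$.

Within a block, the centered number of lane starts is within $\ell+1$ of a partial sum of the $1-S^{(j)}$. Doob's inequality and (14), with $t=\pm1/K$, bound its exponential maximum as in the proof of (6). Hölder's inequality then gives $\mathbb Ee^{M_b/(CK)}\le e^{Ca}$. The other two terms of (4) thus have means at most $CKa$, as in Lemma 4.

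We conclude that $\bar Q_i(\pi')\le2K\bar Q_i(\pi)+CKa$, which is the claimed bound. ∎
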